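# A Short Proof of Polynomial-time Prediction for the K-LMS-NET Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each prediction of Herbster's K-LMS-NET algorithm is a quotient of two integrals, built from clipped polynomials in a monotone function $\sigma$ of a kernel parameter. Herbster's main theorem is that this quotient can be approximated deterministically in polynomial time. We derive it from a bisection that only compares signs at endpoints, and one identity for the error of a weighted average. No root-finding algorithm or quadrature theorem is assumed. The printed theorem also claims a polylogarithmic dependence on the outcome range, which its original proof does not deliver and which fails if $\sigma$ is arbitrary and can only be evaluated. We prove this claim for every fixed $\sigma$ for which it is true. These include the $\sigma$ of both of Herbster's applications, and the running time is then polylogarithmic in $1/\epsilon$ as well.

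## 1 Introduction

We give an elementary proof that the predictions of the K-LMS-NET algorithm [7] are tractable. The algorithm runs one kernel LMS learner for each $\alpha\in[0,1]$ and averages their clipped outputs with exponential weights. For the kernels treated in [7], a prediction has the form

$$
Y=\frac{\int_0^1 \max\big(r_1,\min(g(\sigma(\alpha)),r_2)\big)\,\max\big(e^{-f(\sigma(\alpha))},z^{-1}\big)\,d\alpha}{\int_0^1 \max\big(e^{-f(\sigma(\alpha))},z^{-1}\big)\,d\alpha},
\tag{1}
$$

where $f$ and $g$ are polynomials of degrees $s$ and $t$, and $\sigma$ is a change of variable. Write $r=r_2-r_1$. Theorem 7 of [7] states that $Y$ can be computed to within $\epsilon$ in time

$$
\text{polynomial in } s,\ t,\ \ln(z(1+r)) \text{ and } \epsilon^{-1}.
\tag{2}
$$

The difficulty is that the time may not depend on the coefficients of $f$ and $g$, so the integrands can be arbitrarily steep.

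Our contribution has two parts. The first is a shorter proof. We list the levels that $f$ and $g$ should not cross inside an interval, and bisect until endpoint signs certify that they do not. One sample from each interval then serves both integrals. The argument consists of Lemmas 1 and 2 and the proof of Theorem 2(i).

The second concerns the term $\ln(1+r)$ in (2). The proof in [7] calls a sampler with accuracy $\epsilon'=\epsilon/(6(1+r))$, and the number of samples grows like $1/\epsilon'$. It therefore gives a time polynomial in $(1+r)/\epsilon$, which is the bound of Theorem 2(i). Theorem 2(ii) obtains (2) itself from the same two lemmas, provided that the powers of $\sigma$ can be integrated efficiently. Theorem 3 shows that this proviso is implied by (2), so no generality is lost.

### 1.1 Related Work

The only earlier proof that we know is Herbster's [7]. It isolates the critical points and clipping points of the integrands, using a root-isolation algorithm from the literature (Claim 3 and Corollary 1 there). It integrates each monotone piece on a geometric mesh (Theorem 6 and Lemma 7). It then approximates the numerator and denominator separately and combines their relative errors (Lemmas 1–4, 8 and 9). We use none of these results, but we keep Herbster's observation that the floor $z^{-1}$ allows a set of small measure to be ignored.

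Our tools are classical. That the endpoint signs of all derivatives control a polynomial on an interval is the idea of Thom's lemma (see [4]). Derivative sequences were used for root isolation by Collins and Loos [3]. The closest relative of Lemma 1 is due to Ben-Eliezer, Hopkins, Yang and Yu [1], who combine derivative signs with binary search to learn polynomial threshold functions. Approximating a function by a step function with geometrically spaced values is familiar from approximation schemes such as [6], and integrating a Taylor polynomial piece by piece is standard. The saving here comes from putting the levels and the derivatives into a single list. One bisection then does the work of the root isolation, the clipping and the choice of samples.

The lower bound in Theorem 3 adapts the usual adversary argument for integrating monotone functions; see Kiefer [8], Novak [10] and, more recently, [5].

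### 1.2 Preliminaries

As in [7], $\sigma:\mathbb R\to\mathbb R$ is continuously differentiable and its derivative never vanishes, so it is strictly monotone. A *$\sigma$-polynomial* of degree $d$ is a function $q(\sigma(\cdot))$, where $q$ is a polynomial of degree $d$ given by its coefficients. An *absolute $\epsilon$-approximation* of $Y$ is a number within $\epsilon$ of $Y$; throughout, $\epsilon\in(0,1)$. We assume $r>0$, since otherwise $Y=r_1$.

Time is measured in the real-number model of [7]. Arithmetic, comparisons, exponentials, logarithms and evaluations of $\sigma$ take one step each. Lebesgue measure is written $\mu$. A function has *one sign* on a set if it is nonnegative throughout the set or nonpositive throughout it.

## 2 The K-LMS-NET Algorithm

This section recalls where (1) comes from. The proofs in Sect. 3 do not depend on it.

Let $k_\alpha$, $\alpha\in[0,1]$, be reproducing kernels that are measurable in $\alpha$, with Hilbert spaces $\mathcal H_\alpha$. The examples $(x_i,y_i)$ have outcomes $y_i\in[r_1,r_2]$, and $\Phi(u)=\max(r_1,\min(u,r_2))$.

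> **Algorithm 1** (K-LMS-NET [7], with learning rate $\eta$). Set $v_{\alpha,1}=0$, $\Lambda_0=0$ and $w_1=1$. For $i=1,\dots,\ell$:
>
> *Predict.* With $u_i(\alpha)=v_{\alpha,i}(x_i)$, output $\hat y_i=\int_0^1\Phi(u_i)\,w_i\big/\int_0^1 w_i$.
>
> *Update.* Set
> $$v_{\alpha,i+1}=v_{\alpha,i}+\eta\,(y_i-u_i(\alpha))\,k_\alpha(x_i,\cdot),$$
> $$\Lambda_i=\Lambda_{i-1}+(y_i-u_i)^2,\qquad w_{i+1}=\max\big(e^{-i/2},e^{-\Lambda_i/(2r^2)}\big).$$

We have restored a minus sign that is missing from equation (7) of [7]. The algorithm has the following loss bound. Its proof is standard and is only indicated in [7], so we write it out in Appendix A.

**Theorem 1** ([7, Theorem 1]). *Let $\mathcal A\subseteq[0,1]$ have positive measure, and let $\hat L\ge0$ and $\hat H,\hat X>0$. For each $\alpha\in\mathcal A$ let $h_\alpha\in\mathcal H_\alpha$, and suppose that $\sum_i(y_i-h_\alpha(x_i))^2\le\hat L$, $\|h_\alpha\|_\alpha\le\hat H$ and $\max_i k_\alpha(x_i,x_i)\le\hat X^2$. If $\eta=[(1+\sqrt{\hat L}/(\hat H\hat X))\hat X^2]^{-1}$, then*

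$$
\sum_{i=1}^\ell(y_i-\hat y_i)^2\le\sup_{\alpha\in\mathcal A}\sum_{i=1}^\ell(y_i-h_\alpha(x_i))^2+2\sqrt{\hat L}\hat H\hat X+\hat H^2\hat X^2+2r^2\ln\frac1{\mu(\mathcal A)}.
$$

### 2.1 Two Parameterized Kernels

Suppose that every $k_\alpha(x,x')$, as a function of $\alpha$, is a $\sigma$-polynomial of degree at most $d$. The recursion $u_i=\eta\sum_{j<i}(y_j-u_j)k_\alpha(x_j,x_i)$ shows that $u_i$ and $\Lambda_{i-1}$ are $\sigma$-polynomials of degree at most $2id$, and it yields their coefficients in polynomial time. For $i\ge2$ the prediction is thus (1), with $g(\sigma)=u_i$, $f(\sigma)=\Lambda_{i-1}/(2r^2)$ and $\ln z=(i-1)/2$.

Both applications in [7] are of this kind:

- For a convex combination $(1-\alpha)k_0+\alpha k_1$, take $\sigma(\alpha)=\alpha$ and $d=1$.
- For the Gaussian kernel $e^{-s_0\alpha\|x-x'\|^2}$ on the grid $\{0,1/m_0,\dots,1\}^{n_0}$, take $\sigma(\alpha)=e^{-c\alpha}$ with $c=s_0/m_0^2$, and $d=n_0m_0^2$.

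## 3 Computing the Predictions

We first normalize (1). Put $\lambda=\ln z$ and $g_0=(g-r_1)/r$, and define on $[0,1]$

$$
F=\min(f(\sigma),\lambda),\qquad G=\max(0,\min(g_0(\sigma),1)),\qquad w=e^{-F}.
$$

As in [7], $f(\sigma)\ge0$ on $[0,1]$ and $z>1$. Hence $0\le F\le\lambda$, $0\le G\le1$ and $z^{-1}\le w\le1$. Moreover,

$$
Y=r_1+rE,\qquad\text{where}\qquad E=\frac{\int_0^1Gw}{\int_0^1w}.
$$

We show how to cut $[0,1]$ into suitable intervals, then bound the effect on $E$ of changing $G$ and $w$, and finally combine the two.

### 3.1 Bisection by Endpoint Signs

**Lemma 1.** *Given $N\ge1$ polynomials of degree at most $d$, where $d\ge1$, and given $\gamma\in(0,1)$, we can compute in time polynomial in $N$, $d$ and $\ln(1/\gamma)$ a family of subintervals of $[0,1]$ with disjoint interiors, called* cells, *such that*

- *the cells cover $[0,1]$ except for a set of measure at most $\gamma$, and*
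- *for each given polynomial $q$, the function $q(\sigma)$ has one sign on each cell, and this sign is known.*

*Proof.* Add to the list all derivatives of its members. The degrees of the nonconstant members now sum to at most $D=Nd^2$. Call $[a,b]$ *bad* if

$$q(\sigma(a))\,q(\sigma(b))<0$$

for some $q$ in the list. Let $p=\lceil\log_2(D/\gamma)\rceil$. Starting from $[0,1]$, keep an interval as a cell if it is not bad. Otherwise discard it if its length is $2^{-p}$, and recurse on its two halves if it is longer.

A bad interval has in its interior a zero of $q(\sigma)$ for some nonconstant $q$ in the list. Since $\sigma$ is injective, there are at most $D$ such zeros. So the recursion meets at most $D$ bad intervals of each length. It therefore tests at most $2Dp+1$ intervals, and it discards measure at most $D2^{-p}\le\gamma$.

Let $[a,b]$ be a cell. We show by induction on the degree that each $q$ in the list has one sign on the interval $\sigma([a,b])$. This is clear for constants. If $q'$ has one sign there, then $q$ is monotone there. Its two end values are not of opposite signs, so $q$ has one sign, namely that of $q(\sigma(a))+q(\sigma(b))$. □

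### 3.2 Perturbing a Weighted Average

**Lemma 2.** *Let $\delta\in(0,1)$, and let $U\subseteq[0,1]$ have measure at least $1-\delta/z$. Suppose that the measurable functions $\tilde G:U\to[0,1]$ and $\tilde w:U\to\mathbb R$ satisfy $|\tilde G-G|\le\delta$ and $|\tilde w-w|\le\delta w$ on $U$. Then*

$$
\tilde E=\frac{\int_U\tilde G\tilde w}{\int_U\tilde w}\qquad\text{satisfies}\qquad|\tilde E-E|\le3\delta .
$$

*Proof.* Since $\tilde w>0$, we have $\tilde E\in[0,1]$. Since $\int_U(\tilde G-\tilde E)\tilde w=0$,

$$
(E-\tilde E)\int_0^1w=\int_U(G-\tilde G)\,w+\int_U(\tilde G-\tilde E)(w-\tilde w)+\int_{[0,1]\setminus U}(G-\tilde E)\,w .
$$

Each term on the right has absolute value at most $\delta\int_0^1w$. For the last term, use $w\le1$ and $\int_0^1w\ge1/z$. □

### 3.3 Deterministic Approximation

**Definition 1.** *A fixed $\sigma$ has* tractable moments *if, given $0\le a\le b\le1$ and integers $k,\nu\ge0$, the moment $\int_a^b\sigma^k$ can be computed to within $2^{-\nu}$ in time polynomial in $k$ and $\nu$.*

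For the two functions of Sect. 2.1 the moments are available exactly. For $k\ge1$ they are $(b^{k+1}-a^{k+1})/(k+1)$ and $(e^{-kca}-e^{-kcb})/(kc)$.

**Theorem 2** (cf. [7, Theorem 7]). *Let $f(\sigma):[0,1]\to[0,\infty)$ and $g(\sigma):[0,1]\to\mathbb R$ be $\sigma$-polynomials of degrees $s$ and $t$, and let $z>1$. An absolute $\epsilon$-approximation of (1) can be computed deterministically*

(i) *for every $\sigma$, in time polynomial in $s$, $t$, $\ln z$ and $(1+r)/\epsilon$;*

(ii) *for every $\sigma$ with tractable moments, in time polynomial in $s$, $t$, $\ln(z(1+r))$ and $\ln(1/\epsilon)$, and hence within the bound (2).*

*Proof.* Let $\delta=\epsilon/(4(1+r))$. For an integer $n$ chosen below, apply Lemma 1 with $\gamma=\delta/z$ to the polynomials

$$
f-j\lambda/n\qquad\text{and}\qquad g_0-j/n\qquad(j=0,\dots,n).
$$

Let $U$ be the union of the cells; their shared endpoints form a null set and may be ignored. We will give $\tilde G$ and $\tilde w$ as in Lemma 2 and output $r_1+r\tilde E$. The error is then at most $3r\delta<\epsilon$.

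(i) Take $n=\lceil(1+2\lambda)/\delta\rceil$. On a cell, $F$ crosses none of the levels $j\lambda/n$, so it varies by at most $\lambda/n\le\delta/2$. Likewise $G$ varies by at most $1/n\le\delta$. On each cell $[a,b]$ set $\tilde G=G(a)$ and $\tilde w=w(a)$. Lemma 2 applies because $e^{\delta/2}-1\le\delta$, and

$$
\tilde E=\frac{\sum_{[a,b]}(b-a)\,G(a)\,w(a)}{\sum_{[a,b]}(b-a)\,w(a)}
$$

is a quotient of sums over polynomially many cells.

(ii) Take $n=1$. On each cell, $F$ is identically $f(\sigma)$ or $\lambda$, and $G$ is identically $0$, $1$ or $g_0(\sigma)$. The signs from Lemma 1 tell us which. Set

$$
\tilde G=G,\qquad\tilde w=\frac1z\sum_{k<m}\frac{(\lambda-F)^k}{k!},\qquad m=\lceil2e\lambda+\log_2(1/\delta)\rceil .
$$

Since $w=e^{\lambda-F}/z$ and $0\le\lambda-F\le\lambda$, Taylor's theorem gives

$$
0\le w-\tilde w\le\frac{\lambda^m}{m!}\,w\le\Big(\frac{e\lambda}{m}\Big)^m w\le2^{-m}w\le\delta w ,
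$$

so Lemma 2 applies. On each cell, $\tilde w$ and $\tilde G\tilde w$ are $\sigma$-polynomials of degree at most $sm+t$. Expand them and integrate term by term using the moments.

This finishes the proof when the moments are exact, as in both applications. If they are only approximated, polynomially many bits suffice to find $\tilde E$ to within $\delta$, by the rounding estimate in Appendix A. The total error is then at most $4r\delta<\epsilon$. □

### 3.4 The Dependence on the Outcome Range

For a fixed outcome range, part (i) already gives the bound (2). The next theorem shows that, when $r$ varies, part (ii) covers every $\sigma$ for which (2) holds. It is proved in Appendix A and is not used in the proof of Theorem 2.

**Theorem 3.**

(i) *Fix $\sigma$. If an absolute $\epsilon$-approximation of (1) can always be computed within the bound (2), then $\sigma$ has tractable moments.*

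(ii) *Suppose that a deterministic algorithm accesses $\sigma$ only by evaluation and returns an absolute $\epsilon$-approximation of (1) for every $\sigma$. Then in the worst case it makes at least $r/(4\pi\epsilon)-1$ evaluations, even when $s=0$, $t=1$ and $z=2$. In particular, it does not meet the bound (2).*

## A Additional Proofs

*Proof (of Theorem 1).* For the second layer we follow [9]. The clipped loss $(y_i-\Phi(u_i))^2$ is at most $r^2$ and at most $(y_i-u_i)^2$. Hence

$$w_{i+1}\le w_i\,e^{-(y_i-\Phi(u_i))^2/(2r^2)}.$$

The function $u\mapsto e^{-(y_i-u)^2/(2r^2)}$ is concave on $[r_1,r_2]$, so Jensen's inequality gives $\int w_{i+1}\le e^{-(y_i-\hat y_i)^2/(2r^2)}\int w_i$. Also $\int w_1=1$ and $\int w_{\ell+1}\ge\mu(\mathcal A)\,e^{-\sup_{\mathcal A}\Lambda_\ell/(2r^2)}$. Therefore

$$
\sum_i(y_i-\hat y_i)^2\le\sup_{\alpha\in\mathcal A}\Lambda_\ell(\alpha)+2r^2\ln\frac1{\mu(\mathcal A)}.
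\tag{3}
$$

For the first layer we follow [2]. Fix $\alpha\in\mathcal A$, and put $e_i=y_i-u_i(\alpha)$, $d_i=y_i-h_\alpha(x_i)$ and $\beta=\eta\hat X^2$. By the reproducing property,

$$
\begin{aligned}
\|v_{\alpha,i}-h_\alpha\|_\alpha^2-\|v_{\alpha,i+1}-h_\alpha\|_\alpha^2
&=2\eta e_i(e_i-d_i)-\eta^2e_i^2k_\alpha(x_i,x_i)\\
&\ge\eta\big((2-\beta)e_i^2-2e_id_i\big).
\end{aligned}
$$

If $\hat L>0$, then $\beta<1$ and $2e_id_i\le(1-\beta)e_i^2+d_i^2/(1-\beta)$. Summing over $i$ and using $1/(1-\beta)=1+\hat H\hat X/\sqrt{\hat L}$, we obtain

$$
\Lambda_\ell(\alpha)\le\frac{\hat H^2}{\eta}+\frac{\sum_id_i^2}{1-\beta}\le\sum_id_i^2+2\sqrt{\hat L}\hat H\hat X+\hat H^2\hat X^2 .
$$

If $\hat L=0$, then $\beta=1$ and every $d_i=0$, and summing gives $\Lambda_\ell(\alpha)\le\hat H^2\hat X^2$ directly. Substitute into (3). □

In the next two proofs $\sigma$ is fixed. Let $C=1+|\sigma(0)|+|\sigma(1)|$, and let $\kappa\in(0,1]$ be a lower bound for $|\sigma'|$ on $[0,1]$. By monotonicity, $|\sigma|\le C-1$ on $[0,1]$.

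*Proof (of the rounding estimate in Theorem 2(ii)).* Let $p$ be as in the proof of Lemma 1, and let $K=sm+t+1$. There are at most $2^p$ cells, and the image of each under $\sigma$ has length at least $\kappa2^{-p}$. On this image, the polynomials representing $\tilde w$ and $\tilde G\tilde w$ have degree at most $K$ and take values in $[0,1]$. By Lagrange interpolation at $K+1$ equally spaced points of the image, the absolute values of the coefficients of each sum to at most

$$
B=(K+1)\,(CK2^p/\kappa)^K .
$$

Take $\nu=\lceil\log_2(9z2^pB/\delta)\rceil$, which is polynomial in the parameters of Theorem 2(ii). Errors of $2^{-\nu}$ in the moments change the numerator and the denominator of $\tilde E$ by at most $\theta=\delta/(9z)$ each. The exact denominator is at least $(1-\delta)^2/z\ge1/(2z)$, so the computed one is at least $1/(3z)$. Since $\tilde E\in[0,1]$, the quotient changes by at most $2\theta\cdot3z\le\delta$. □

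*Proof (of Theorem 3(i)).* Let $\tau=\sigma+C$, which is strictly monotone and takes values in $[1,2C]$ on $[0,1]$. Given $a<b$, $k$ and $\nu$, put $R=2^\nu(1+C)^k$. For $1\le j\le k$, consider (1) with $f=1$, $z=2$ and $g(x)=R(x+C)^j$. Let $r_1$ and $r_2$ be the smaller and the larger of $R\tau(a)^j$ and $R\tau(b)^j$. Then

$$
Y/R=a\,\tau(a)^j+\int_a^b\tau^j+(1-b)\,\tau(b)^j ,
$$

and $\ln(1+r)=O(k+\nu)$. With $\epsilon=1/2$, the bound (2) therefore yields $\int_a^b\tau^j$ to within $1/R$ in time polynomial in $k$ and $\nu$. Expanding $\sigma^k=(\tau-C)^k$ gives $\int_a^b\sigma^k$ to within $(1+C)^k/R=2^{-\nu}$. □

*Proof (of Theorem 3(ii)).* Take $f=1$, $z=2$, $g(x)=rx$ and $[r_1,r_2]=[0,r]$. Suppose that the algorithm makes $N$ evaluations when $\sigma$ is the identity. The evaluation points cut $[0,1]$ into at most $N+1$ gaps. On each gap $[a,a+h]$ define

$$
\varphi(\alpha)=\frac h{2\pi}\sin^2\frac{\pi(\alpha-a)}h ,
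$$

and let $\varphi=0$ outside $[0,1]$. Then $\varphi$ is continuously differentiable and $|\varphi'|\le1/2$. By the Cauchy–Schwarz inequality,

$$
\int_0^1\varphi=\sum_{\text{gaps}}\frac{h^2}{4\pi}\ge\frac1{4\pi(N+1)} .
$$

The two functions $\sigma_\pm(\alpha)=\alpha\pm\varphi(\alpha)$ have positive derivative and map $[0,1]$ onto itself. They agree with the identity at every evaluation point, so the algorithm returns the same answer for both. The true values are $r\big(\tfrac12\pm\int_0^1\varphi\big)$. Hence $\epsilon\ge r\int_0^1\varphi\ge r/(4\pi(N+1))$. □
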